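# Robust Dividend Barriers under Pooled Quota-Share Reinsurance: A Sharp Loading Threshold for Log-Convex Claim Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer pools the reserves of several collaborating lines with compound Poisson claims, pays dividends, and adjusts its proportional reinsurance continuously. It distrusts both the frequency and the sizes of claims, and uses a homothetic relative-entropy criterion with one ambiguity parameter $\beta\ge0$. Put $\Phi=(e^\beta-1)/\beta$, with $\Phi=1$ at $\beta=0$. Suppose that one retention applies to the whole pool and that the pooled claim size has a log-convex tail and finite mean. We prove that a barrier strategy is optimal, for every discount rate, if the premium is at least $(2\Phi-1)^2/\Phi$ times the expected claims. The constant is sharp: for every smaller positive loading there are discount rates at which no barrier is optimal, even with exponential claims. When $\beta=0$, no condition on the premium is needed. This extends the compound Poisson case of the Loeffen–Renaud barrier theorem to dynamic reinsurance. If each line has its own retention, no loading guarantees an optimal barrier, with or without ambiguity.

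## 1. Introduction

Since de Finetti (1957), a central question about dividends has been whether it is optimal to pay out exactly the reserve above one fixed level. For Brownian reserves with cheap proportional reinsurance the answer is yes (Højgaard and Taksar, 1999). In the Cramér–Lundberg (CL) model it depends on the claims. A barrier is optimal for exponential claims (Gerber, 1969), but can fail for gamma claims (Azcue and Muler, 2005).

The general sufficient conditions come from the fluctuation theory of Lévy processes. Building on Avram et al. (2007), Loeffen (2008) proved barrier optimality for completely monotone jump densities. Kyprianou et al. (2010) weakened this to log-convex densities, and Loeffen and Renaud (2010) to log-convex tails. Miao (2026) studies the question for renewal arrivals. None of these works allows reinsurance. With dynamic reinsurance in the CL model, a band strategy is known to be optimal (Azcue and Muler, 2005; Schmidli, 2008), but we know of no counterpart of the log-convexity criterion. The equation is then nonlinear, and the scale-function arguments do not apply.

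Model uncertainty adds a second nonlinearity. Barriers have been obtained in robust diffusion models by Feng et al. (2021), Chakraborty et al. (2023) and Chen et al. (2024). In a CL model with fixed transaction costs, Feng et al. (2025) find that ambiguity tends to increase the number of payout levels.

Our starting point is Boonen, Dela Vega and Garces (2026). They combine two collaborating lines, cheap proportional reinsurance for each line, and the penalty of Maenhout (2004). They report that a barrier on the aggregate reserve is optimal for all parameter values. Their reserves are diffusions, so no single claim can cause ruin. We ask when their conclusion holds for the claims process that the diffusion approximates. We use the relative entropy of the joint claims process with a single ambiguity parameter, whereas they give each line its own parameter.

Write $c$ for the premium rate, $m$ for the expected claims per unit time, $\lambda$ for the claim intensity and $\delta$ for the discount rate. There are three contributions.

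1. For a common retention and a log-convex pooled tail, a barrier is optimal if
$$c\ge\frac{(2\Phi-1)^2}{\Phi}\,m\qquad\text{or}\qquad\delta\ge\lambda(\Phi-1).$$
One Volterra equation then determines the value, the barrier, the retention and the worst-case model (Theorem 3.2). The second condition is automatic without ambiguity (Corollary 4.1).

2. Neither constant can be lowered, even for exponential claims (Theorem 3.3). In particular, any positive ambiguity aversion invalidates Gerber's result for some positive loading and discount rate.

3. With a separate retention for each line, barrier optimality can fail for two independent lines with exponential claims, at every positive loading and every $\beta\ge0$ (Theorem 3.4).

The main tool is a pointwise inequality for the nonlinear claims operator (Lemma 6.2), which takes the place of fluctuation theory.

Section 2 sets up the model. Section 3 states the results, Section 4 specializes them to $\beta=0$, and Section 5 evaluates the thresholds. Section 6 contains the proofs and Section 7 concludes. The verification theorem is proved in Appendix A.

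## 2. Model

### 2.1 Problem Formulation

There are $d$ lines. Claims form a Poisson random measure $N(dt,d\xi)$ with intensity $dt\,\Pi(d\xi)$, where $\xi\in\mathbb R_+^d\setminus\{0\}$ lists the losses of the lines in one event. Common shocks are allowed. We use the augmented natural filtration of $N$. With $|\xi|=\sum_i\xi_i$, put
$$T(z)=\Pi(|\xi|>z),\qquad\lambda=T(0)\in(0,\infty),\qquad m=\int_0^\infty T(z)\,dz<\infty.$$
The gross premium rate is $c=(1+\alpha)m>0$, where $\alpha$ is the safety loading.

The insurer makes three kinds of decisions.

1. *Capital transfers.* Transfers between lines are free. As in Boonen et al. (2026), we therefore follow only the aggregate reserve.

2. *Reinsurance.* The insurer chooses a retention vector $\pi\in A$, pays $\pi\cdot\xi$ of a claim, and receives the net premium $c(\pi)$. We consider two arrangements.
   - **(R1) Pooled quota share.** All lines have the same retention, also written $\pi$. Here $A=[\pi_0,1]$ with $\pi_0\in[0,1]$, and $c(\pi)=c-(1-\pi)c_R$ with $c_R\ge c$. Reinsurance is cheap if $c_R=c$ and unavailable if $\pi_0=1$.
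   - **(R2) Separate cheap treaties.** Here $A=[0,1]^d$ and $c(\pi)=(1+\alpha)\int\pi\cdot\xi\,\Pi(d\xi)$.

3. *Dividends.* The cumulative payout is $C$. If the lines carry different weights, all dividends go through the line of largest weight, which we normalize to one.

A strategy $u=(\pi,C)$ consists of a predictable $A$-valued process $\pi$ and an adapted, nondecreasing, right-continuous process $C$ with $C(0-)=0$. The reserve and the ruin time are
$$X(t)=x+\int_0^tc(\pi(s))\,ds-\int_0^t\!\!\int\pi(s)\cdot\xi\,N(ds,d\xi)-C(t),\qquad\tau=\inf\{t\ge0:X(t)<0\}.$$

An alternative model is given by a predictable function $h(t,\xi)$ that is bounded above and bounded away from zero. Under the corresponding measure $\mathbb Q^h$, the compensator of $N$ is $h(t,\xi)\,dt\,\Pi(d\xi)$. The scaled rate of relative entropy is
$$R_h(t)=\frac1\beta\int(h\log h-h+1)(t,\xi)\,\Pi(d\xi).$$
When $\beta=0$, only $h\equiv1$ is allowed and $R_h=0$.

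In Maenhout's criterion the penalty accrues at rate $R_h$ times the continuation value. As in Skiadas (2003) and Chen et al. (2024), this amounts to an adjustment of the discount factor. For $\delta>0$ we set $Z_h(t)=\exp(-\delta t+\int_0^tR_h(s)\,ds)$ and define
$$J(x;u)=\inf_h\mathbb E^h\int_{[0,\tau)}Z_h\,dC,\qquad V(x)=\sup_uJ(x;u).\tag{2.1}$$
Infinite-horizon expectations are increasing limits of finite-horizon ones. The formulation of Boonen et al. (2026) corresponds to the implicit equation
$$V(x)=\sup_u\inf_h\mathbb E^h\left[\int_{[0,\tau)}e^{-\delta t}\,dC(t)+\int_0^\tau e^{-\delta t}R_h(t)V(X(t))\,dt\right].\tag{2.2}$$
Optimality below always refers to (2.1). The value function found in Theorem 3.2 also satisfies (2.2).

**Definition 2.1.** A *barrier strategy with barrier $b\ge0$* pays $(x-b)^+$ at time zero and afterwards pays at rate $c(\pi(t))^+\mathbf 1_{\{X(t)=b\}}$. Its retention process is arbitrary. The barrier $b$ is *optimal* if, for every $x\ge0$, the supremum of $J(x;u)$ over these strategies equals $V(x)$.

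### 2.2 Verification Theorem

Let $\varphi(p)=(e^{\beta p}-1)/\beta$, with $\varphi(p)=p$ when $\beta=0$. Thus $\Phi=\varphi(1)$. For $\beta>0$,
$$\varphi(p)=\max_{h>0}\left\{hp-\beta^{-1}(h\log h-h+1)\right\},\qquad\text{attained at }h=e^{\beta p}.\tag{2.3}$$

Let $\mathcal W$ be the class of functions that vanish on $(-\infty,0)$ and are positive, nondecreasing and $C^1$ on $[0,\infty)$. For $w\in\mathcal W$ and $x\ge0$, define
$$K_\pi w(x)=w(x)\int\varphi\!\left(1-\frac{w(x-\pi\cdot\xi)}{w(x)}\right)\Pi(d\xi),$$
$$H_\pi w=c(\pi)w'-\delta w-K_\pi w,\qquad Hw=\sup_{\pi\in A}H_\pi w.$$
The HJB equation is
$$\max\{Hw,\,1-w'\}=0.\tag{2.4}$$

We call a strategy *regular* if it has three properties:

- its reserve is bounded above by a constant;
- ruin occurs only through a retained claim that exceeds the reserve;
- for some fixed $t_0$, it pays at least one unit during any claim-free interval $(t,t+t_0]$ with $t<\tau$.

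**Theorem 2.2 (Verification).** Let $w\in\mathcal W$.

(i) If $Hw\le0$ and $w'\ge1$ on $[0,\infty)$, then $V\le w$.

(ii) If $Hw\le0$ on $[0,b]$ and $w'\ge1$ on $[b,\infty)$, then $J(x;u)\le w(x)$ for every barrier strategy $u$ with barrier $b$.

(iii) Let $u$ be regular and pay dividends only at points, or across intervals, where $w'=1$. Suppose that $H_{\pi(t)}w(X(t))$ is nonnegative for a.e. $t<\tau$, and at least $\eta\ge0$ for a.e. $t$ before the first claim. Then
$$J(x;u)\ge w(x)+\frac{\eta}{\delta+\lambda\Phi}.$$

The proof is in Appendix A.

## 3. Analytical Solutions

Throughout, we write
$$\rho=\frac{2\Phi-1}{\Phi}\in[1,2),\qquad\Lambda=\frac{(2\Phi-1)^2}{\Phi}=\Phi\rho^2=1+(\Phi-1)(2+\rho).$$

### 3.1 The Case of a Pooled Quota Share

Assume (R1) and that $\log T$ is finite and convex on $[0,\infty)$. This covers mixtures of exponentials, Pareto (Lomax) laws with finite mean, and gamma and Weibull laws with shape at most one. Sums of log-convex functions are log-convex, so it also covers any number of independent lines with such claims. Write $n=-T'$ for the nonincreasing density.

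**Lemma 3.1.** There is a unique $W\in\mathcal W$ with $W(0)=1$ and $HW=0$. Equivalently,
$$W'(x)=\min_{\pi\in A:\,c(\pi)>0}\frac{\delta W(x)+K_\pi W(x)}{c(\pi)},\qquad W(0)=1.\tag{3.1}$$
The largest minimizer $\bar\pi(x)$ is Borel, and $c(\bar\pi(x))\ge c_0:=c\delta/(\delta+\lambda\Phi)$.

**Theorem 3.2.** Assume (R1), let $T$ be log-convex, and suppose that
$$1+\alpha\ge\Lambda\qquad\text{or}\qquad\delta\ge\lambda(\Phi-1).\tag{3.2}$$
Then the following hold.

(i) $W'$ has a global minimizer $b^*\in[0,c/\delta]$ such that $W$ is concave on $[0,b^*]$ and $\bar\pi(b^*)=1$.

(ii) The value function equals
$$g(x)=\begin{cases}W(x)/W'(b^*),&x\le b^*,\\ x-b^*+W(b^*)/W'(b^*),&x>b^*.\end{cases}\tag{3.3}$$
On $[0,\infty)$ it is concave and $C^1$, and it solves (2.4) and (2.2).

(iii) The barrier strategy with barrier $b^*$ and retention $\bar\pi(X(t-))$ is optimal. A worst-case model is given, up to ruin, by
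$$h^*(t,\xi)=\exp\left\{\beta\left(1-\frac{g(X(t-)-\pi(t)|\xi|)}{g(X(t-))}\right)\right\}.$$

(iv) The barrier $0$ is optimal if and only if $c\,\Phi\,n(0+)\le(\delta+\lambda\Phi)^2$.

Both constants in (3.2) are best possible.

**Theorem 3.3.** Let $\beta>0$ and consider one line with $T(z)=e^{-z}$, so that $\lambda=m=1$. Assume (R1), with any fixed $\pi_0$ and any fixed ratio $c_R/c\ge1$.

(i) For every $\alpha\in(0,\Lambda-1)$, there is a nonempty open interval of discount rates for which no barrier is optimal.

(ii) For every $\delta\in(0,\Phi-1)$, there is a nonempty open interval of positive loadings for which no barrier is optimal.

Thus, under (R1), **a loading $\alpha>0$ guarantees an optimal barrier for all log-convex tails and all discount rates if and only if $1+\alpha\ge\Lambda$.**

**Remark.** The operator $K_\pi$ charges a ruinous claim $\Phi$ times the value of the firm, but charges a small claim little more than its actual cost. The surcharge for ambiguity can therefore rise with the reserve at first, because there is more to lose. It falls once most claims are small relative to the reserve. In the examples of Theorem 3.3, this hump makes it unprofitable to build up a reserve from zero, although an insurer that already holds a suitable reserve should not pay it all out.

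### 3.2 The Case of Separate Treaties

Arrangement (R2) is the one used by Boonen et al. (2026). For it there is no threshold.

**Theorem 3.4.** Assume (R2). For every $\beta\ge0$ and every $\alpha>0$, there are two independent lines with exponential claims, and a discount rate, for which no barrier is optimal.

The pooled tail in these examples is log-convex. If $\beta=0$ or $1+\alpha\ge\Lambda$, the same portfolio has an optimal barrier under (R1). The failure is then caused solely by the freedom to reinsure the lines separately.

## 4. The Case of No Model Uncertainty

When $\beta=0$ we have $\Phi=1$, and the second condition in (3.2) always holds.

**Corollary 4.1.** Consider the classical CL dividend problem with dynamic proportional reinsurance as in (R1). If the claim size has a log-convex tail and finite mean, then for all $c,\delta>0$ the value function is concave. Moreover, there is an optimal barrier strategy that buys no reinsurance at the barrier.

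For $\pi_0=1$, the function $W$ is a multiple of the scale function of the reserve. The corollary then reduces to the compound Poisson case of Loeffen and Renaud (2010), without a ruin penalty.

## 5. Numerical Illustrations

The table evaluates the two thresholds in (3.2).

| $\beta$ | 0 | 0.05 | 0.10 | 0.25 | 0.50 | 1.00 |
|---|---|---|---|---|---|---|
| Critical loading $\Lambda-1$ | 0 | 0.077 | 0.158 | 0.425 | 0.961 | 2.455 |
| Critical ratio $\delta/\lambda=\Phi-1$ | 0 | 0.025 | 0.052 | 0.136 | 0.297 | 0.718 |

For small $\beta$, the critical loading is $\frac32\beta+O(\beta^2)$. A loading of 20% guarantees a barrier up to $\beta\approx0.125$. At $\beta=1$, the guarantee requires a loading of about 246%.

## 6. Proof of Main Results

Sections 6.1 and 6.2 assume (R1) and a log-convex tail.

### 6.1 Proof of Lemma 3.1

We solve for the derivative, as is usual for CL control equations (see Schmidli, 2008). Write $W(x)=\exp\int_0^xf$ with $f\ge0$ continuous. Then $HW=0$ is equivalent to
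$$f(x)=\inf_{\pi\in A:\,c(\pi)>0}\frac1{c(\pi)}\left[\delta+\int_0^\infty\varphi\Big(1-\mathbf 1_{\{\pi z\le x\}}\,e^{-\int_{x-\pi z}^xf}\Big)\,n(z)\,dz\right].$$
The bracket is continuous in $(x,\pi)$ for $\pi>0$ and lies in $[\delta,\delta+\lambda\Phi]$. Comparison with $\pi=1$ restricts the infimum to the compact set
$$A'=\{\pi\in A:c(\pi)\ge c_0\}\subset(0,1].$$
So the infimum is attained and is continuous in $x$.

For two inputs $f_1,f_2$, the right sides differ by at most $(\lambda e^\beta/c_0)\int_0^x|f_1-f_2|$. Picard iteration gives a unique solution on $[0,\infty)$. The largest minimizer is upper semicontinuous, hence Borel. ∎

We also need a smoothing. Take a smooth probability density $\chi$ with compact support in $(1,2)$, and set
$$T_j(z)=\int T(z+s/j)\,\chi(s)\,ds.\tag{6.1}$$
Each $T_j$ is log-convex and smooth on $[0,\infty)$, and $T_j\le T$. Hence $\lambda_j\le\lambda$ and $m_j\le m$. Also $n_j\to n$ in $L^1$. Replacing $n$ by $n_j$ changes the right side above by at most $\Phi\|n_j-n\|_1/c_0$. By Gronwall's inequality, $W_j\to W$ in $C^1$ on compact subsets of $[0,\infty)$.

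### 6.2 Proof of Theorem 3.2

Let $\mathcal C_b$ be the set of $w\in\mathcal W$ that are concave on $[0,\infty)$ and satisfy $w(x)=M+x$ for $x\ge b$, for some constant $M$. Such a function has $w'\ge1$ and $M\ge w(0)>0$.

The inverse $I(v)=\inf\{z\ge0:w(z)\ge v\}$ is convex and vanishes on $[0,w(0)]$. It is $C^1$ except at $w(0)$, and $0\le I'\le1$. For $\pi>0$, the layer-cake formula gives
$$K_\pi w(x)=w(x)\int_0^1\varphi'(p)\,T\big(y_p(x)/\pi\big)\,dp,\qquad y_p(x)=x-I\big((1-p)w(x)\big).\tag{6.2}$$
For $x\ge b$ we write
$$G_\pi(x)=H_\pi w(x)=c(\pi)-\delta w(x)-K_\pi w(x).$$

The first lemma compares different retentions.

**Lemma 6.1.** Let $w\in\mathcal C_b$, $x\ge b$ and $0<\pi\le\pi'\le1$. Define $x'\ge x$ by $w(x')/\pi'=w(x)/\pi$, so that $x'/\pi'-x/\pi=M(1/\pi-1/\pi')$. Then
$$\frac{G_\pi(x)}{\pi}\le\frac{G_{\pi'}(x')}{\pi'}-\frac{w(0)}{\pi'}\big[T(x/\pi)-T(x'/\pi')\big].\tag{6.3}$$
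In particular, if $G_1\le0$ on $[b,\infty)$, then $Hw\le0$ there.

*Proof.* Since $I$ is convex, the ratio $y_p(x)/w(x)=\int_{1-p}^1I'(tw(x))\,dt$ is nondecreasing in $x$. Hence $y_p(x)/\pi\le y_p(x')/\pi'$ for every $p$. When $1-p\le w(0)/w(x')$, we have $y_p(x)=x$ and $y_p(x')=x'$. By (6.2) and $\varphi'\ge1$,
$$\frac{K_\pi w(x)}\pi-\frac{K_{\pi'}w(x')}{\pi'}\ge\frac{w(0)}{\pi'}\big[T(x/\pi)-T(x'/\pi')\big].$$
The discount terms in (6.3) agree, and $c(\pi)/\pi$ is nondecreasing. This proves (6.3). For the last assertion, take $\pi'=1$ and note that $G_0=c(0)-\delta w<0$. ∎

The next lemma is the source of both constants in (3.2).

**Lemma 6.2.** Let $T\in C^2[0,\infty)$ be log-convex, let $w\in\mathcal C_b$, and let $\delta>0$. If $\delta w+K_1w$ has a local maximum at some $x>b$, then
$$\delta\le\lambda(\Phi-1)\qquad\text{and}\qquad\delta w(x)+K_1w(x)\le\Lambda m.$$

*Proof.* Replacing $w$ by $w(v\,\cdot)/v$ and $T$ by $T(v\,\cdot)$ leaves both assertions unchanged. So we may assume $w(x)=1$, that is, $x+M=1$.

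*Step 1: decomposition.* For $p\in[0,1)$ define
$$k_p(z)=\int_0^{(1-p)w(z)}T(z-I(v))\,dv.$$
Since $\varphi(t)=t+\int_0^1(t-p)^+\varphi''(p)\,dp$ on $[0,1]$, we have
$$k:=K_1w=k_0+\int_0^1\varphi''(p)\,k_p\,dp.$$
The measure $\mu(dp)=(1-p)\varphi''(p)\,dp$ has total mass $\Phi-1$.

We use the following functions of $p$:
$$s=I'(1-p),\qquad\sigma=1-s,\qquad y=y_p(x)=\int_0^ps,\qquad\ell=1-(1-p)s.$$
The function $s$ is nonincreasing, $s(0)=1$, and $\int_0^1\sigma=M$. We can write $\ell=y+\int_0^p\sigma+(1-p)\sigma$, and also $\ell=\sigma+ps$. Therefore
$$\ell\le y+M,\qquad\sigma\le\ell\le y+\sigma.\tag{6.4}$$
At $p=0$ we have $y=\ell=0$. If $\ell=1$, then $s=0$ and $y=x$.

Write $\langle\psi\rangle=\int_p^1\psi(y(q))\,dq$. For $\psi\ge0$, a change of variables and the monotonicity of $s$ give
$$\int_y^x\psi(z)\,dz\le s\,\langle\psi\rangle,\qquad\text{where }s=\frac{1-\ell}{1-p}.\tag{6.5}$$

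Differentiating $k_p$ at $x$, near which $w'=1$, we obtain
$$k_p=\langle T\rangle,\qquad-k_p'=\langle n\rangle-(1-p)T(y),\qquad-k_p''=\langle n'\rangle+(1-p)(1+\ell)\,n(y).$$
The last formula excludes the single value $p=1-w(0)>0$. The functions $k_p'$ are Lipschitz near $x$, uniformly in $p$, so we may differentiate twice under the integral over $p$. At the local maximum,
$$-k'=\delta,\qquad-k''\ge0.\tag{6.6}$$

*Step 2: consequences of log-convexity.* The hazard rate $n/T$ is positive and nonincreasing. Put $L=T(x)/n(x)$ and $S(z)=\int_z^\infty T$. On $[0,x]$,
$$Ln\ge T,\qquad-n'\ge n^2/T\ge n/L.$$
The function $\log T$ lies above each of its tangents. Integrating the tangent bound at $z$ over $(z,\infty)$, and the one at $x$ over $(0,\infty)$, gives the first two of
$$S(z)\ge\frac{T(z)^2}{n(z)},\qquad m\ge L^2e^{x/L}n(x),\qquad zT(z)+S(z)\le m.\tag{6.7}$$
The third holds because $T$ decreases.

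*Step 3: four estimates.*

(a) Apply (6.5) to $\psi=Ln-T$. Since $s\le1$ and $1-p\le1$,
$$k_p+Lk_p'=(1-p)LT(y)-\langle Ln-T\rangle\le(1-p)\Big[LT(x)+\int_y^xT\Big]\le(1-p)S(y).\tag{6.8}$$

(b) Let $r=Ln(y)/T(y)\ge1$. The nonnegative function $\psi=-Ln'-n$ has integral $Ln(y)-T(y)$ over $[y,x]$. So (6.5) gives
$$-k_p'-Lk_p''=(1-p)\big[(1+\ell)Ln(y)-T(y)\big]-\langle\psi\rangle\le(1-p)B,\tag{6.9}$$
where
$$B=T(y)\,\frac{\ell(1-\ell r)}{1-\ell}.$$
If $\ell=1$, then $r=1$, and (6.9) holds with $B:=T(x)$. In all cases $B\le\ell\,T(y)$, and $B=0$ at $p=0$.

(c) Let $\zeta=(x-y)/L$ and $U=n(y)/n(x)\ge e^\zeta$. Apply (6.5) to $\psi=-n'-n(x)/L\ge0$, and use $1/L\ge M/L+\zeta$. For $\ell<1$,
$$\frac{-k_p''}{(1-p)n(x)}\le(1+\ell)U-\frac1L-\frac{U-1-\zeta}{1-\ell}\le\frac{1+\ell\zeta-\ell^2U}{1-\ell}-\frac ML.$$
The fraction $(1+\ell\zeta-\ell^2U)/(1-\ell)$ equals $1$ when $\ell=0$. For $0<\ell<1$ it is at most $2$, because
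$$\zeta\le\log(\ell U)+\log(1/\ell)\le\ell U+1/\ell-2.$$
Hence
$$-k_0''\le n(x)(1-M/L),\qquad-k_p''\le(1-p)\,n(x)(2-M/L).\tag{6.10}$$
When $\ell=1$, the second bound follows directly from $n'(x)\le-n(x)/L$ and $M\le1$.

(d) Apply (6.5) to $\psi=-n'$. For $\ell<1$,
$$\frac{-k_p''}{1-p}\le(1+\ell)n(x)-\frac{\ell^2}{1-\ell}\big(n(y)-n(x)\big)\le2n(x)-\sigma^2\big(n(y)-n(x)\big).\tag{6.11}$$
The final bound also holds when $\ell=1$, since then $y=x$.

Moreover, $-k_0''=n(x)+\int_0^1\sigma(q)\,n'(y(q))\,dq$. As $\sigma$ is nondecreasing, (6.5) gives, for every $p$,
$$-k_0''\le n(x)-\sigma\langle-n'\rangle\le n(x)-\sigma^2\big(n(y)-n(x)\big).\tag{6.12}$$

*Step 4: reduction.* By (6.6) and (6.9),
$$\delta\le-k'-Lk''\le\int B\,d\mu\le\lambda(\Phi-1).$$
This proves the first assertion, and shows that $\Phi>1$.

By (6.6) and (6.10), $0\le2\Phi-1-\Phi M/L$. That is,
$$M\le\rho L.\tag{6.13}$$
By (6.8) and $\delta\le\int B\,d\mu$,
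$$\delta+k=(k+Lk')+(1+L)\delta\le m+\int\big[S(y)+(1+L)B\big]\,d\mu.$$
Since $\Lambda=1+(\Phi-1)(2+\rho)$, it remains to prove
$$\int\big[S(y)+(1+L)B\big]\,d\mu\le(\Phi-1)(2+\rho)\,m.\tag{6.14}$$

*Step 5: the case $2(1+\rho)L\ge1$.* By (6.4) and (6.13), $\ell\le y+\rho L$. Put $\omega=rB/T(y)$, which equals $\ell r(1-\ell r)/(1-\ell)$ when $\ell<1$. We claim that
$$(1+L)\,\omega\le y+(1+\rho)L.$$

If $\ell\ge\frac12$, then $\omega\le\ell$, because $t(1-t)$ decreases for $t\ge\frac12$. So $(1+L)\omega\le\ell+L\le y+(1+\rho)L$.

If $\ell<\frac12$, then $\omega\le\frac1{4(1-\ell)}\le\frac14+\frac\ell2\le\frac12$. So
$$(1+L)\,\omega\le\frac14+\frac\ell2+\frac L2\le\frac{(1+\rho)L}2+\frac{y+\rho L}2+\frac L2\le y+(1+\rho)L.$$

This proves the claim. Multiplying it by $T(y)/r$ and using (6.7), we get $(1+L)B\le yT(y)+(1+\rho)S(y)$. The integrand in (6.14) is therefore at most $yT(y)+(2+\rho)S(y)\le(2+\rho)m$.

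*Step 6: the case $2(1+\rho)L<1$.* Now $L<\frac14$. By (6.13),
$$\frac xL\ge\frac1L-\rho>1+\frac1{2L}.$$
The minimum of $L^2e^{1+1/(2L)}$ over $L>0$ is $e^3/16>1$. Hence (6.7) gives $n(x)\le m$.

Let $D$ be the $\mu$-average of $\sigma^2(n(y)-n(x))$. Averaging (6.12) and integrating (6.11), we find
$$0\le-k''\le n(x)-D+(\Phi-1)\big(2n(x)-D\big).$$
So $D\le\rho\,n(x)$, and
$$\int\sigma^2n(y)\,d\mu\le(\Phi-1)(1+\rho)\,n(x)\le2(\Phi-1)\rho\,m.$$

By (6.7) and the AM–GM inequality,
$$\tfrac54\sigma T(y)\le\sqrt2\,\sigma\sqrt{n(y)S(y)}\le\tfrac12\sigma^2n(y)+S(y).$$
By (6.4), $B\le(y+\sigma)T(y)$. Therefore
$$S(y)+(1+L)B\le2S(y)+\tfrac54yT(y)+\tfrac12\sigma^2n(y)\le2m+\tfrac12\sigma^2n(y).$$
Integration against $\mu$ gives (6.14). ∎

**Lemma 6.3.** Let $T$ be log-convex, not necessarily smooth, and assume (3.2). If $w\in\mathcal C_b$ satisfies $G_1(b)=0$ and has right derivative $G_1'(b+)\le0$, then $Hw\le0$ on $[b,\infty)$.

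*Proof.* By Lemma 6.1, it suffices to show $G_1\le0$. Suppose that $G_1(x_1)>0$ for some $x_1>b$. For $\tilde\delta>\delta$ close to $\delta$, the function
$$F=\tilde\delta w+K_1w=c-G_1+(\tilde\delta-\delta)w$$
satisfies $F(x_1)<F(b)$, $F(b)>c$ and $F'(b+)>0$. So its maximum on $[b,x_1]$ exceeds $c$ and both endpoint values.

By uniform convergence, this remains true when $T$ is replaced by $T_j$ from (6.1), for large $j$. Lemma 6.2, applied with $T_j$ and $\tilde\delta$, then gives
$$\delta<\tilde\delta\le\lambda(\Phi-1)\qquad\text{and}\qquad c<\Lambda m.$$
This contradicts (3.2). ∎

Write $e_M(x)=(M+x)\mathbf 1_{\{x\ge0\}}$. The following observation holds under both (R1) and (R2).

**Lemma 6.4.** Suppose that $M>0$ and $H_{\pi^0}e_M(0)=0$ for some $\pi^0\in A$. Then the barrier $0$ with retention $\pi^0$ earns at least $e_M$. Moreover, $V(x)>e_M(x)$ wherever $He_M(x)>0$.

*Proof.* We have $c(\pi^0)>0$, so the first strategy is regular and Theorem 2.2(iii) applies.

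Now let $H_\pi e_M(x)=\eta>0$, so that $c(\pi)>0$. Use the retention $\pi$ and hold the reserve at $x$ until the first claim. If the insurer survives that claim, switch to the first strategy. Theorem 2.2(iii) applies with this $\eta$. ∎

*Proof of Theorem 3.2.* First let $T$ be smooth. We have
$$K_\pi w(x)=w(x)\left[\Phi\,T(x/\pi)+\frac1\pi\int_0^x\varphi\Big(1-\frac{w(z)}{w(x)}\Big)\,n\Big(\frac{x-z}\pi\Big)\,dz\right].$$
So, for $w\in\mathcal W$, the derivative $\partial_xK_\pi w(x)$ is jointly continuous for $x\ge0$ and $\pi>0$. It depends only on $w|_{[0,x]}$ and $w'(x)$.

Let $b$ be the largest number such that $W$ is concave on $[0,b]$. It is finite because $W(x)\ge e^{\delta x/c}$. Let $F_\pi$ denote the quotient in (3.1).

Some minimizer $\hat\pi$ at $b$ satisfies $F_{\hat\pi}'(b)\ge0$. Otherwise, by compactness of $A'$, we would have $F_\pi'(x)<0$ for all $x$ near $b$ and all minimizers $\pi$ at $x$. The continuous function $W'$ would then have a negative upper right Dini derivative near $b$, contradicting the choice of $b$.

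Define $g\in\mathcal C_b$ by (3.3) with $b$ in place of $b^*$. By homogeneity, $Hg=0$ on $[0,b]$. With $w=g$,
$$G_\pi(b)\le0\ \text{ for all }\pi\in A,\qquad G_{\hat\pi}(b)=0,\qquad G_{\hat\pi}'(b+)\le0.$$

We claim that $\hat\pi=1$. If not, apply (6.3) with $x=b$, $\pi=\hat\pi$ and $\pi'\downarrow\hat\pi$. Since $n>0$, it gives $G_{\pi'}(x')\ge\eta(\pi'-\hat\pi)$ for some $\eta>0$. On the other hand, $x'-b=O(\pi'-\hat\pi)$, and joint continuity gives
$$G_{\pi'}(x')=G_{\pi'}(b)+(x'-b)\big(G_{\hat\pi}'(b+)+o(1)\big)\le o(\pi'-\hat\pi).$$
This is a contradiction, so $\hat\pi=1$.

Lemma 6.3 now yields $Hg\le0$ on $[b,\infty)$. Also $0=G_1(b)\le c-\delta b$, so $b\le c/\delta$.

For general $T$, apply this argument to each $T_j$, keeping $c$, $c_R$ and $\delta$ fixed. Condition (3.2) is preserved. Along a subsequence, the barriers converge to some $b^*\le c/\delta$. Recall that $W_j\to W$ locally in $C^1$ and $n_j\to n$ in $L^1$. Passing to the limit shows that $W$ is concave on $[0,b^*]$, that $H_1W(b^*)=0$, and that the function $g$ in (3.3) satisfies $Hg\le0$. Hence $g$ solves (2.4), and $V\le g$ by Theorem 2.2(i).

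For any barrier $b$, the feedback $\bar\pi$ defines a strategy. Between claims, the path below $b$ is obtained by inverting $t=\int dz/c(\bar\pi(z))$. This strategy is regular, with $t_0=(b+1)/c_0$.

Taking $b=b^*$ and $w=g$ in Theorem 2.2(iii) shows that the strategy earns at least $g$. So $V=g$ and the strategy is optimal. Taking an arbitrary $b$, with $x=0$ and $w=W/W'(b)$, gives
$$1/W'(b)\le V(0)=1/W'(b^*).$$
So $b^*$ minimizes $W'$. The assertions about $h^*$ and (2.2) are proved at the end of Appendix A.

For (iv), take $w=e_M$ with $M=c/(\delta+\lambda\Phi)$. Then $He_M(0)=G_1(0)=0$ and
$$G_1'(0+)=\Phi M\,n(0+)-\delta-\lambda\Phi\in(-\infty,\infty].$$
If this is nonpositive, Lemmas 6.3 and 6.4 and Theorem 2.2(i) show that the barrier $0$ is optimal. If it is positive, then $V>e_M$ somewhere by Lemma 6.4, while the barrier $0$ earns at most $e_M$ by Theorem 2.2(ii). ∎

### 6.3 Proof of Theorem 3.3

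Both counterexamples use the following criterion.

**Lemma 6.5.** Consider models indexed by $t\ge t^*$, under (R1) or (R2), with fixed $A$ and independent lines with fixed exponential claim laws. Let the intensities, the premiums, $\delta$ and a number $M_t>0$ depend continuously on $t$. Suppose that $M_t$ satisfies the hypothesis of Lemma 6.4 in model $t$, and let $\Gamma_t=He_{M_t}$ in that model. Assume that:

(a) $\Gamma_{t^*}\le0$ on $[0,\infty)$;

(b) there are $a,\eta>0$ such that $\Gamma_t(x)\le-\eta x$ on $[0,a]$ for all $t$ near $t^*$;

(c) for $t>t^*$, the function $\Gamma_t$ is positive somewhere.

Then no barrier is optimal for any $t>t^*$ sufficiently close to $t^*$.

*Proof.* A barrier $b\le a$ earns at most $e_{M_t}$, by (b) and Theorem 2.2(ii). By (c) and Lemma 6.4, it is not optimal.

To treat $b>a$, take a smooth nondecreasing $\chi$ that equals $0$ on $[0,a/2]$ and $1$ on $[a,\infty)$. Put
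$$w=(1-\chi)(1-\varepsilon)\,e_{M_t}+\chi\,e_{M_t+\varepsilon}\in\mathcal W.$$
On $[0,a/2]$ we have $Hw=(1-\varepsilon)\Gamma_t\le0$. On $[a/2,a]$ we have $Hw\le-\eta a/2+O(\varepsilon)$, uniformly for $t$ near $t^*$. Fix $\varepsilon\in(0,1)$ so small that this is negative.

For $x\ge a$ we have $Hw(x)\le He_{M_t+\varepsilon}(x)$, because $w\le e_{M_t+\varepsilon}$ with equality on $[a,\infty)$. In model $t^*$, with $M=M_{t^*}$,
$$H_\pi e_{M+\varepsilon}(x)=H_\pi e_M(x+\varepsilon)-(M+x+\varepsilon)\int_{\{x<\pi\cdot\xi\le x+\varepsilon\}}\Big[\Phi-\varphi\Big(\frac{\pi\cdot\xi}{M+x+\varepsilon}\Big)\Big]\Pi(d\xi).$$
For $\pi\ne0$ this is strictly negative by (a). For $\pi=0$ it is strictly negative because $c(0)\le0$.

The quantity $H_\pi e_{M_t+\varepsilon}(x)$ is jointly continuous in $(t,x,\pi)$ for $x\ge a$, and is at most $c-\delta x$. By compactness, it stays negative on $[a,\infty)\times A$ for $t$ near $t^*$.

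Thus $Hw\le0$ everywhere. By Theorem 2.2(ii) and Lemma 6.4, a barrier $b>a$ earns at most $(1-\varepsilon)M_t<M_t\le V(0)$ from zero reserve. ∎

Now let $T(z)=e^{-z}$ and $M=c/(\delta+\Phi)$. For $w=e_M$,
$$G_1(x)=c-\delta(M+x)-(M+x)\left[\int_0^x\varphi\Big(\frac z{M+x}\Big)e^{-z}\,dz+\Phi e^{-x}\right].$$
Expansion at zero gives
$$G_1(0)=0,\qquad G_1'(0)=\Phi(M-1)-\delta,\qquad G_1''(0)=\Phi(\rho-M).\tag{6.15}$$
Since $\varphi(p)\ge p$,
$$G_1(x)\le(\Phi M-1)(1-e^{-x})-\delta x.\tag{6.16}$$

In each part of the theorem, we move along a segment of parameters $t\in[0,1]$. It starts where $G_1\le0$ everywhere and ends where $G_1$ is positive somewhere.

- For (i), fix $c\in(1,\Lambda)$ and decrease $\delta$. Start with $\delta$ so large that $\Phi M\le1$, and use (6.16). As $x\to\infty$, $K_1e_M(x)\to1$ uniformly for $M\le c/\Phi$. Since $c>1$, the function $G_1$ is positive at a large fixed $x$ once $\delta$ is small.
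- For (ii), fix $\delta<\Phi-1$ and increase $c$. Start at $c=1+\delta/\Phi>1$, where $\Phi M=1$. End at a value where $G_1'(0)>0$.

The set of $t$ with $G_1\le0$ everywhere is closed. Let $t^*<1$ be its largest element. Then (c) of Lemma 6.5 holds, and (a) follows from Lemma 6.1.

At $t^*$ we have $G_1'(0)\le0$. Suppose that $G_1'(0)=0$. Then $G_1''(0)\le0$, and (6.15) gives
$$M\ge\rho,\qquad\delta=\Phi(M-1)\ge\Phi-1,\qquad c=\Phi M^2\ge\Lambda.$$
This is impossible in both (i) and (ii). Hence $G_1'(0)<0$. By continuity, $G_1(x)\le-\eta x$ for some $\eta>0$ and all small $x$, uniformly for $t$ near $t^*$.

It remains to check (b) for the other retentions. If $\pi\le\delta M/c$, then $G_\pi(x)\le\pi c-\delta(M+x)\le-\delta x$. If $\pi\ge\delta M/c$, then (6.2) gives
$$\partial_\pi G_\pi(x)\ge c_R-\Phi(M+x)x/\pi^2>0$$
for all small $x$, uniformly in $\pi$ and $t$. So $G_\pi(x)\le G_1(x)$ there. Thus (b) holds, and Lemma 6.5 proves the theorem. ∎

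### 6.4 Proof of Theorem 3.4

Let Line 1 have intensity $1$ and mean claim $1$. Choose $\delta$ so large that $M=(1+\alpha)/(\delta+\Phi)$ satisfies $\Phi M\le1$. Let Line 2 have intensity $t\ge0$ and mean claim $\kappa$, where
$$\gamma:=(1+\alpha)\kappa<\Phi M.$$
Take $M_t=M$. The hypothesis of Lemma 6.4 holds with $\pi^0=(1,0)$.

Because the lines are independent, $\Gamma_t=\Gamma_0+t\Delta$, where
$$\Delta(x)=\sup_{\pi\in[0,1]}\left\{\pi\gamma-(M+x)\int_0^\infty\varphi\Big(1-\frac{e_M(x-\pi\kappa z)}{M+x}\Big)e^{-z}\,dz\right\}\ge0.$$
For Line 1 and $\pi>0$, (6.3) and (6.16) give $G_\pi(x)\le\pi G_1(x')\le-\delta\pi x'\le-\delta x$. The same bound is immediate for $\pi=0$. So $\Gamma_0(x)\le-\delta x$.

At $\pi=1$, the expression in braces tends to $\alpha\kappa>0$ as $x\to\infty$. Hence $\Delta$ is positive somewhere, and
$$t^*=\inf\{-\Gamma_0(x)/\Delta(x):\Delta(x)>0\}$$
is finite. Conditions (a) and (c) of Lemma 6.5 hold by this definition.

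The expression in braces can be positive only if $\pi>0$ and $\pi\gamma>\Phi Me^{-x/(\pi\kappa)}$. Equivalently,
$$x>\kappa\pi\log\frac{\Phi M}{\gamma\pi}.$$
Since $\Phi M/\gamma>1$, this forces $\pi=O(x)$ as $x\downarrow0$. The logarithm then tends to infinity, so in fact $\pi=o(x)$. Thus $\Delta(0)=0$ and $\Delta(x)=o(x)$. Condition (b) follows with $\eta=\delta/2$, and Lemma 6.5 completes the proof. ∎

## 7. Conclusion

For compound Poisson claims with a log-convex tail, pooled dynamic reinsurance preserves barrier optimality. Under homothetic entropy ambiguity, the exact loading that guarantees a barrier for all such tails and all discount rates is $(2\Phi-1)^2/\Phi-1$. With separate treaties, no loading gives this guarantee. The barrier structure reported for the diffusion model therefore does not carry over unconditionally to the claims process.

When (3.2) fails, a barrier may still be optimal for particular parameters. We have not determined the optimal strategy in that range, nor treated line-specific ambiguity parameters.

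## References

Avram, F., Palmowski, Z. and Pistorius, M. R. (2007). On the optimal dividend problem for a spectrally negative Lévy process. *Annals of Applied Probability* 17.

Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Mathematical Finance* 15.

Boonen, T. J., Dela Vega, E. J. C. and Garces, L. P. D. M. (2026). Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350.

Chakraborty, P., Cohen, A. and Young, V. R. (2023). Optimal dividends under model uncertainty. *SIAM Journal on Financial Mathematics* 14.

Chen, K., Park, K. and Wong, H. Y. (2024). Robust dividend policy: equivalence of Epstein–Zin and Maenhout preferences. arXiv:2406.12305.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2.

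Feng, Y., Siu, T. K. and Zhu, J. (2025). How might model uncertainty and transaction costs impact retained earning & dividend strategies? An examination through a classical insurance risk model. *Insurance: Mathematics and Economics* 120.

Feng, Y., Zhu, J. and Siu, T. K. (2021). Optimal risk exposure and dividend payout policies under model uncertainty. *Insurance: Mathematics and Economics* 100.

Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker* 69.

Højgaard, B. and Taksar, M. (1999). Controlling risk exposure and dividends payout schemes: insurance company example. *Mathematical Finance* 9.

Kyprianou, A. E., Rivero, V. and Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. *Journal of Theoretical Probability* 23.

Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Annals of Applied Probability* 18.

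Loeffen, R. L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance: Mathematics and Economics* 46.

Maenhout, P. J. (2004). Robust portfolio rules and asset pricing. *Review of Financial Studies* 17.

Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.

Schmidli, H. (2008). *Stochastic Control in Insurance*. Springer.

Skiadas, C. (2003). Robust control and recursive utility. *Finance and Stochastics* 7.

## Appendix A. Proof of Theorem 2.2

Fix $u$ and $h$. For $t\le\tau$, put
$$p(t,\xi)=1-\frac{w(X(t-)-\pi(t)\cdot\xi)}{w(X(t-))}\in[0,1],$$
$$\mathcal A(t)=c(\pi(t))\,w'(X(t-))-w(X(t-))\Big[\delta-R_h(t)+\int h\,p\,d\Pi\Big].$$
By (2.3), $\mathcal A(t)\ge H_{\pi(t)}w(X(t-))$, with equality for $h=e^{\beta p}$. This choice, extended by $1$ after ruin, is admissible.

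The reserve has finite variation and satisfies $X(t)\le x+ct$. All compensated jump integrals are therefore true martingales on bounded time intervals. If dividends are paid only where $w'\ge1$, the change-of-variables formula gives
$$\mathbb E^h\big[Z_h(t)w(X(t))\mathbf 1_{\{t<\tau\}}\big]+\mathbb E^h\int_{[0,t]\cap[0,\tau)}Z_h\,dC\le w(x)+\mathbb E^h\int_0^{t\wedge\tau}Z_h\mathcal A\,ds.\tag{A.1}$$
Equality holds if dividends are paid only where $w'=1$ and ruin occurs only through a retained claim that exceeds the reserve.

*Parts (i) and (ii).* Choose $h=e^{\beta p}$. Then $\mathcal A\le0$; in (ii) this uses $X(t-)\le b$ for $t>0$. Drop the first term of (A.1) and let $t\to\infty$.

*Part (iii).* Fix $h$, bounded above by $\bar h$. We may assume that $\mathbb E^h\int_{[0,\tau)}Z_h\,dC<\infty$. Given the past at time $t$, the interval $(t,t+t_0]$ is claim-free with $\mathbb Q^h$-probability at least $e^{-\lambda\bar ht_0}$. Since $u$ is regular and $R_h\ge0$,
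$$\mathbb E^h\int_{(t,t+t_0]\cap[0,\tau)}Z_h\,dC\ge e^{-(\delta+\lambda\bar h)t_0}\,\mathbb E^h\big[Z_h(t)\mathbf 1_{\{t<\tau\}}\big].$$
The left side tends to zero, and $w(X)$ is bounded. So the first term of (A.1) tends to zero.

Let $\tau_1\le\tau$ be the time of the first claim. On $\{s<\tau_1\}$, the density of $\mathbb Q^h$ at time $s$ is $\exp\{-\int_0^s\!\int(h-1)\,d\Pi\,dt\}$. By (2.3) with $p=1$,
$$\mathbb E^h\big[Z_h(s)\mathbf 1_{\{s<\tau_1\}}\big]\ge e^{-(\delta+\lambda\Phi)s}.$$
Equality in (A.1) now gives
$$\mathbb E^h\int_{[0,\tau)}Z_h\,dC\ge w(x)+\frac{\eta}{\delta+\lambda\Phi}.$$
Taking the infimum over $h$ proves (iii). ∎

*The remaining assertions of Theorem 3.2.* Take $w=g$. The choice $h=e^{\beta p}$ is then $h^*$, and it holds every strategy to at most $g(x)$. So it is a worst case for the optimal strategy.

For (2.2), repeat the computation with $e^{-\delta t}$ in place of $Z_h(t)$. The left side of (A.1) gains the term
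$$\mathbb E^h\int_0^{t\wedge\tau}e^{-\delta s}R_h(s)\,g(X(s))\,ds.$$
Using $h^*$ shows that the right side of (2.2), with $V=g$, is at most $g(x)$. Under the optimal barrier strategy, for every $h$, equality holds in the modified (A.1), $\mathcal A\ge0$, and the first term is at most $e^{-\delta t}g(b^*)\to0$. This gives the reverse inequality. ∎
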